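# Sharpening Soft Q-Learning Bounds by Exact Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Any estimate of a soft value function yields an interval containing the optimal value. This interval depends on the global extrema of the Bellman residual, so additional samples do not shrink it to a point. We replace the extrema by the mean residual at one random state-action pair, which turns the bound into an identity. We then show that this pair can be sampled exactly with a simulator. This gives double-sided bounds of width $\varepsilon$ from $O(\varepsilon^{-2})$ expected calls, in arbitrary state and action spaces, at every discount factor and temperature. A lower bound shows that this rate is optimal and that the dependence on the horizon is nearly optimal in the exponent.

## 1 Introduction

A reinforcement learning (RL) agent usually holds some estimate $Q$ of the optimal action-value function $Q^*$, obtained from an earlier task or from training so far. Adamczyk et al. (2024) showed that in entropy-regularized RL every such estimate constrains $Q^*$. Let $B$ be the soft Bellman operator, $\Delta=BQ-Q$ the residual, and $H=(1-\gamma)^{-1}$ the horizon. Their main theorem is

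$$BQ+\gamma H\inf\Delta\;\le\;Q^*\;\le\;BQ+\gamma H\sup\Delta. \tag{1}$$

The width of (1) is set by the worst residuals anywhere in the state-action space. Their sample-based version estimates these extrema from order $\varepsilon^{-d}$ points in dimension $d$, under Lipschitz assumptions. With unlimited samples, it only recovers (1).

Can the interval be closed, and at what cost? **We construct a bounded random variable whose mean is exactly $Q^*(s,a)$, and we sample it at an expected cost independent of the state space, the action space and the desired accuracy.** The construction moves continuously from the Boltzmann policy of $Q$ to the optimal policy. Sampling a policy on this path requires samples only from earlier points on the path, and the resulting recursion terminates.

**Main contributions**

1. An identity refining (1), together with deterministic bounds whose widths shrink quadratically, with constants independent of the horizon.
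2. Exact samplers for this identity and for the optimal policy. They give the rate $O(\varepsilon^{-2})$, where the best worst-case rate known to us was $\widetilde O(\varepsilon^{-3})$, for finite action sets.
3. A lower bound showing that our sample budget is nearly optimal, including a horizon factor $H^{\Theta(\log\log H)}$.

## 2 Preliminaries

Consider a Markov decision process (MDP) with standard Borel spaces $\mathcal S,\mathcal A$, dynamics $p$, bounded reward $r$, discount $\gamma\in(0,1)$, inverse temperature $\beta>0$ and prior policy $\pi_0$. All functions are measurable. Write $z=(s,a)$, $Pv(z)=\mathbb E_{s'\sim p(\cdot|z)}v(s')$ and $\pi f(s)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. A bounded function $Q$ determines

$$V_Q=\beta^{-1}\log\pi_0e^{\beta Q},\qquad \pi_Q(da|s)=e^{\beta(Q(s,a)-V_Q(s))}\pi_0(da|s),\qquad BQ=r+\gamma PV_Q .$$

The fixed point of $B$ is $Q^*$, and we set $V^*=V_{Q^*}$ and $\pi^*=\pi_{Q^*}$. The soft values of a policy $\pi$ solve $Q^\pi=r+\gamma PV^\pi$ and $V^\pi=\pi Q^\pi-\beta^{-1}\mathrm{KL}(\pi\|\pi_0)$.

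Fix a bounded $Q$ and known constants $\Delta_-<\Delta_+$ with $\Delta_-\le\Delta\le\Delta_+$. Put

$$\sigma=\Delta_+-\Delta_-,\qquad \kappa=\beta H\sigma .$$

Thus $\kappa$ measures the uncertainty left by $Q$ in units of the temperature.

A *call* returns one of the following, at an argument of our choice and with fresh randomness:

- a next state $s'\sim p(\cdot|z)$;
- an action $a\sim\pi_Q(\cdot|s)$;
- an unbiased estimate $\hat\Delta(z)\in[\Delta_-,\Delta_+]$ of $\Delta(z)$.

With a model, one may take $\hat\Delta=\Delta$. With finitely many actions, one may take the temporal difference error $r(z)+\gamma V_Q(s')-Q(z)$, choosing $\Delta_\pm$ to enclose it. The choice $Q\equiv0$ is always available. It gives $\pi_Q=\pi_0$ and $\Delta=r$, which is the ordinary generative model.

A *step* from $z$ is a transition followed by an action, and $z_t$ is the pair reached after $t$ steps. Throughout, $T$ is an independent variable with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$, so $\mathbb E(T+1)=H$.

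## 3 Prior Work

We compare earlier results by (i) the width of their bounds, (ii) the samples they require, and (iii) their assumptions on the MDP.

Inequality (1) is the soft analogue of the bounds of MacQueen (1966) and Porteus (1971). Second-order bounds come from viewing soft policy iteration as Newton's method (Li et al., 2023). Liu, Li and Wei (2024) prove quadratic convergence once the error is below $2/(\gamma^2\beta H)$. Our threshold is $2/\beta$. In tabular learning, Liu (2026) removes a horizon factor from a related second-order estimate by a total-variance argument.

For estimating one optimal soft value with finitely many actions, Grill et al. (2019) use $\widetilde O(\varepsilon^{-4})$ calls, independently of the number of states. Dam (2026) improves this to $\widetilde O(\varepsilon^{-3})$. That work also gives the exponent $2+2/(m-1)$ for planners with suitable Taylor estimators whose remainder has order $m$. Meunier et al. (2025) obtain polynomial expected cost for general action spaces, under a contraction condition linking the discount, rewards and temperature. We obtain exponent $2$ without logarithmic factors in $\varepsilon$, bias, or such a condition. A recent preprint (arXiv:2612.24076) also studies the cost of solving a discounted Bellman equation at one state; we have not been able to compare its statements with ours.

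Several of our tools are borrowed.

- Lemma A is the shift identity of Adamczyk et al. (2023), extended to arbitrary functions through Cao et al. (2021), as in the original proof of (1).
- The exponential transform in Lemma B is modeled on the lemma of Khas'minskii (1959).
- Müller and Cayci (2024) showed that regularized optimal policies follow the natural policy gradient flow. Lemma C is an integrated form of this fact, in the manner of thermodynamic integration. Our contribution is the exact simulation of this flow.
- Killing and resampling is a standard representation of selection dynamics (Krone and Neuhauser, 1997; Del Moral and Miclo, 2000).
- We use Poisson products to sample exponential weights (Beskos et al., 2006; Dughmi et al., 2017), the Bernoulli factory of Huber (2016), and the cross-product variance estimator used by Dam (2026).

## 4 Results

Define
$$\psi(k)=k-1+e^{-k}.$$
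On $[0,\infty)$ this function is increasing and satisfies $\psi(k)\le\min\{k,k^2/2\}$.

For $0<u\le\kappa$, let $\nu_u$ be the optimal policy for prior $\pi_Q$, reward $\Delta$ and inverse temperature $\beta u/\kappa$. Let $\nu_0=\pi_Q$. Given $z$, draw $U$ uniformly from $[0,\kappa]$, follow $\nu_U$ from $z$ for $T+1$ steps, and call the final pair $Z$.

> **Theorem 1.** Let $Q$ be any bounded function.
>
> **(a)** We have $\nu_\kappa=\pi^*$, and for every $z$,
> $$Q^*(z)=BQ(z)+\gamma H\,\mathbb E\,\Delta(Z). \tag{2}$$
>
> **(b)** Let $Q_0=Q+H\Delta_-$, and let $Q_{n+1}$ be the soft action-value of $\pi_{Q_n}$. Let $k_0=\kappa$ and $k_{n+1}=\gamma\psi(k_n)$. Then, for $n\ge1$,
> $$BQ+\gamma H\Delta_-\;\le\;Q_n\;\le\;Q^*\;\le\;Q_n+k_n/\beta. \tag{3}$$
> For $n\ge0$, the errors $e_n=\beta\|Q^*-Q_n\|_\infty$ satisfy $e_{n+1}\le\gamma\psi(e_n)$, and $V^*-V^{\pi_{Q_n}}\le\psi(e_n)/\beta$.

The proof is in Appendix A. Bounding the expectation in (2) by its extreme values recovers (1).

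When $\Delta_\pm$ are the extrema of $\Delta$, (1) has width $\gamma\kappa/\beta$. By (3), one policy evaluation reduces the width to $\gamma\psi(\kappa)/\beta$. This is strictly smaller, and it is at most quadratic in the residual. Since $\psi(k)\le k-\frac12$ for $k\ge1$, the width after $\lceil2\kappa\rceil+j$ evaluations is at most $2^{1-2^j}/\beta$, for every $\gamma$.

### 4.1 Sample-Based Bounds in Continuous Spaces

Identity (2) appears circular, because each $\nu_u$ is itself an unknown optimal policy. Our main result is that $Z$ can nevertheless be drawn exactly.

> **Theorem 2.** There is an absolute constant $C$ such that the following holds with
> $$\Lambda=\min\left\{4He^{H\kappa},\;(2H)^{C(\kappa+\log\log 3H)}\right\}.$$
>
> **(a)** For any $z$, the variable
> $$X=Q(z)+\hat\Delta(z)+\gamma H\hat\Delta(Z)$$
> can be drawn with at most $\Lambda$ calls in expectation. It satisfies $\mathbb EX=Q^*(z)$ and $H\Delta_-\le X-Q(z)\le H\Delta_+$. The same budget suffices to draw an action exactly from $\pi^*(\cdot|s)$.
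>
> **(b)** Let $\varepsilon>0$ and $\delta\in(0,1)$. Let $\bar X$ be the mean of $\lceil\frac12(H\sigma/\varepsilon)^2\log(2/\delta)\rceil$ independent copies of $X$. With probability at least $1-\delta$,
> $$\bar X-\varepsilon\le Q^*(z)\le\bar X+\varepsilon .$$

The algorithms and proof are in Appendix B. No metric, smoothness or coverage assumption is needed. A loose choice of $\Delta_\pm$ raises the cost but does not limit the attainable accuracy. If $\hat\Delta=\Delta$, every draw of $X$ lies in the interval (1).

### 4.2 Optimality of the Sample Budget

For fixed $\kappa$, the budget $\Lambda$ grows slightly faster than any power of $H$. This cannot be avoided.

> **Theorem 3.** There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$, $1\le\kappa\le\sqrt H$, $0<\varepsilon\le\sigma/\kappa$ and $0<\delta\le1/16$. Take $Q\equiv0$.
>
> Suppose an algorithm estimates $Q^*(z)$ within $\varepsilon$, with probability at least $1-\delta$, in every finite MDP with these parameters, uniform prior and rewards in $[0,\sigma]$. Then on some such MDP its expected number of calls is at least
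> $$H^{\,c\left(\kappa/\log(e\kappa)+\log\log H\right)}\left(\frac{H\sigma}{\varepsilon}\right)^2\log\frac1\delta .$$
> This holds even if the dynamics are known.

The proof is in Appendix C. For fixed $\kappa\ge1$, large $H$, and $\varepsilon,\delta$ in this range, the optimal cost is therefore
$$H^{\Theta(\log\log H)}(H\sigma/\varepsilon)^2\log(1/\delta).$$
For growing $\kappa$, the exponents in Theorems 2 and 3 differ by a factor $O(\log\kappa)$.

## 5 Examples

**Sharpness of $\psi$.** Take $\beta=1$, $Q\equiv0$ and $\Delta_-=0$, with one non-absorbing state. The action "leave" has prior probability $\omega$ and zero reward, and it leads to an absorbing state with zero reward. The action "stay" has reward $d=k-\gamma\log(\omega+(1-\omega)e^k)\ge0$. Then
$$e_0=Q^*(\text{stay})=k,\qquad Q_1(\text{stay})=\frac{d}{1-\gamma(1-\omega)}.$$
Letting $\gamma\to1$ and then $\omega\to0$ gives $e_1\to\psi(k)$. So no smaller function independent of $\gamma$ can replace $\psi$ in the error recursion.

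**Suboptimality of the prior.** For rewards in $[0,1]$, Theorem 1(b) with $Q\equiv0$ gives $V^*-V^{\pi_0}\le\beta H^2/2$. In our notation, Liu (2026) proves the bound $\beta H^3/8$ and, at high temperature, leaves open the sample complexity for accuracies between order $\beta H^2$ and $\beta H^3$. Our bound shows that no samples are needed above $\beta H^2/2$.

## 6 Discussion

An arbitrary value estimate and a simulator together determine $Q^*(z)$ at the ordinary Monte Carlo rate. The quality of the estimate enters the exponent of the cost through $\kappa$, which quantifies the benefit of reusing a good estimate. When $\beta H^2\sigma\le1$, one unbiased sample costs $O(H)$ calls, the same order as one rollout.

Our results are theoretical, and we report no experiments. The samplers need a simulator that can be restarted at visited states. Their costs are bounded in expectation, and the constants $C$ and $H_0$ are large. We have not closed the $\log\kappa$ gap between Theorems 2 and 3. The hard instances also use many actions, so the horizon dependence for a fixed action set remains open.

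## A Proofs of Exact Results

In the appendices, rewards and values are multiplied by $\beta$. For a policy $\pi$ and bounded $f$, define
$$M_\pi f=\log\pi e^f,\qquad \pi[f](da|s)=e^{f(s,a)-M_\pi f(s)}\pi(da|s).$$
A *task* $(\pi,D)$ consists of a prior $\pi$ and a bounded reward $D$. Let $K(\pi,D)$ and $q(\pi,D)$ be the bounded solutions of
$$K=D+\gamma PM_\pi K,\qquad q=D+\gamma P\pi q .$$
The optimal policy of the task is $\pi[K(\pi,D)]$. In particular, $\beta Q^*=K(\pi_0,\beta r)$.

Both right-hand sides are monotone $\gamma$-contractions. Hence the solutions are unique and monotone in $D$, and each dominates every bounded subsolution. Adding a constant $c$ to $D$ adds $Hc$ to both solutions and preserves the optimal policy. Also,
$$q(\pi,D)(z)=H\,\mathbb E D(z_T), \tag{4}$$
where the trajectory starts at $z$ and follows $\pi$.

> **Lemma A.** For bounded $f$,
> $$K(\pi,D)=f+K\big(\pi[f],\,D+\gamma PM_\pi f-f\big),$$
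> and the two tasks have the same optimal policy.

*Proof.* Substitute $K=f+g$ in the fixed-point equation. Then use $M_\pi(f+g)=M_\pi f+M_{\pi[f]}g$ and $\pi[f+g]=\pi[f][g]$. ∎

The next lemma controls one step of policy iteration without losing a factor of $H$.

> **Lemma B.** Suppose $D\ge0$ and $K=K(\pi,D)\le k$ for a constant $k$. Put $q=q(\pi,D)$ and $D^+=\gamma P(M_\pi q-\pi q)$. Then:
>
> 1. $0\le q\le K$ and $D^+\ge0$.
> 2. $M_\pi K-\pi q\le\psi(k)$ and $K-q\le\gamma\psi(k)$.
> 3. For every bounded $F$, $K(\pi[q],D^++F)=K(\pi,D+F)-q$, and these two tasks have the same optimal policy.

*Proof.* Claim 1 follows from (4) and Jensen's inequality $M_\pi q\ge\pi q$. Claim 3 is Lemma A with $f=q$.

For claim 2, let $v=M_\pi K\in[0,k]$ and $f=e^{-k}(e^K-1)$, so that $\pi f=e^{-k}(e^v-1)$. Apply Jensen's inequality to a variable that equals $v(s')$ with probability $\gamma$ and $0$ otherwise:
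$$\gamma P(e^v-1)\ge e^{\gamma Pv}-1=e^{K-D}-1 .$$
Consequently,
$$f-\gamma P\pi f\le e^{K-k}(1-e^{-D})\le D .$$
Thus $f$ is a subsolution of the equation for $q$, and $f\le q$. It follows that
$$v-\pi q\le v-e^{-k}(e^v-1)\le\psi(k),$$
because the middle expression increases with $v$ on $[0,k]$. Finally, $K-q=\gamma P(v-\pi q)$. ∎

> **Lemma C.** Let $\pi$ be a policy and $0\le\rho\le1$. For $u\ge0$, define
> $$K_u=K(\pi,u\rho/H),\qquad \nu_u=\pi[K_u],\qquad g_u=q(\nu_u,\rho/H)\in[0,1].$$
> Then $u\mapsto K_u(z)$ is $1$-Lipschitz with right derivative $g_u(z)$. In particular, $K_t=\int_0^tg_u\,du$.

*Proof.* For $h>0$, Lemma A with $f=K_u$ gives $K_{u+h}-K_u=K(\nu_u,h\rho/H)\in[0,h]$. Lemma B with $k=h$ then gives $0\le K_{u+h}-K_u-hg_u\le h^2/2$. ∎

We can now prove the identity (2) and the bounds (3).

*Proof of Theorem 1.* Lemma A gives, for every bounded $Q'$,
$$\beta(Q^*-Q')=K\big(\pi_{Q'},\,\beta(BQ'-Q')\big), \tag{5}$$
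and the task on the right has optimal policy $\pi^*$. Put $\rho=(\Delta-\Delta_-)/\sigma$. Then $\pi_{Q_0}=\pi_Q$ and $\beta(BQ_0-Q_0)=\kappa\rho/H$.

(a) Apply Lemma C with $\pi=\pi_Q$. Its policies $\nu_u$ are those of Section 4, since the rewards differ by constants. By (5), $\nu_\kappa=\pi^*$ and
$$\beta(Q^*-Q_0)=K_\kappa=\kappa\,\mathbb E g_U=\beta\,\mathbb E\,q(\nu_U,\Delta-\Delta_-).$$
Hence $Q^*=Q+\mathbb E\,q(\nu_U,\Delta)$. Expanding one step and using (4) gives $\mathbb E\,q(\nu_U,\Delta)(z)=\Delta(z)+\gamma H\,\mathbb E\Delta(Z)$. This proves (2).

(b) Write $\pi=\pi_{Q_n}$ and $D_n=\beta(BQ_n-Q_n)$. Since $\mathrm{KL}(\pi\|\pi_0)=\beta(\pi Q_n-V_{Q_n})$, the policy evaluation equations give
$$\beta(Q_{n+1}-Q_n)=q(\pi,D_n),\qquad \beta(V^\pi-V_{Q_n})=\pi q(\pi,D_n).$$
The first identity implies $D_{n+1}=D_n^+$. By (5), we also have $\beta(V^*-V_{Q_n})=M_\pi K(\pi,D_n)$.

Initially, $D_0\ge0$ and $e_0\le\kappa$. Applying Lemma B inductively with $k=e_n$ yields
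$$D_{n+1}\ge0,\qquad Q_n\le Q_{n+1}\le Q^*,\qquad e_{n+1}\le\gamma\psi(e_n),\qquad \beta(V^*-V^\pi)\le\psi(e_n).$$
Monotonicity of $\psi$ gives $e_n\le k_n$. Finally, $Q_1=Q+q(\pi_Q,\Delta)\ge BQ+\gamma H\Delta_-$. ∎

## B Sampling Analysis for Continuous Spaces

Every invocation of a subroutine uses fresh randomness. Our cost bounds hold uniformly over the subroutine's arguments, so expected costs compose by conditioning on the past. An *$x$-coin* is a coin that lands heads with probability $x$.

### B.1 An Exact Sampler

We use the notation of Lemma C, for arbitrary $\pi$ and $\rho$.

> **Algorithm 1:** $\mathrm{Sample}(s,t)$
>
> 1. Draw $a\sim\pi(\cdot|s)$ and a unit-rate Poisson process on $(0,t)$.
> 2. For each Poisson point $u$, in increasing order:
>    - Draw $T$. Take $T$ steps from $(s,a)$, choosing each new action by $\mathrm{Sample}(\cdot,u)$.
>    - Flip a $\rho(z_T)$-coin. On tails, replace $a$ by $\mathrm{Sample}(s,u)$.
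> 3. Return $a$.

> **Lemma D.** Algorithm 1 terminates almost surely, and its output has law $\nu_t(\cdot|s)$. The expected total number of transitions, draws from $\pi$ and $\rho$-coins is at most $2e^{Ht}-1$.

*Proof.* **Cost.** Draw all Poisson points and rollout lengths in advance. They define a tree in which a node labeled $t$ has $T+1$ children labeled $u$ for each of its points $u$. Of these children, $T$ serve the rollout and one serves the possible replacement. The actual invocations form a subtree.

The expected number of nodes at depth $j$ satisfies $n_0(t)=1$ and $n_j(t)=H\int_0^tn_{j-1}(u)\,du$. Hence $n_j(t)=(Ht)^j/j!$, and the tree has expected size $e^{Ht}$. In particular, it is finite almost surely.

Each node draws at most once from $\pi$. Each point uses at most $T$ transitions and one coin, which is one operation per child. This gives the cost bound.

**Law with ideal subcalls.** Suppose first that each recursive invocation with label $u$ returns an exact draw from $\nu_u$. Fix $s$. By (4), the coin at point $u$ lands heads with probability $g_u(s,a)$. The current action is therefore a Markov jump process which, at rate $1-g_u(s,a)$, is redrawn from $\nu_u$. Its law $\mu_t$ satisfies, for bounded $f$,
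$$\mu_t(f)=\pi f+\int_0^t\Big[\mu_u(1-g_u)\,\nu_u(f)-\mu_u\big((1-g_u)f\big)\Big]du. \tag{6}$$
This equation is linear in $\mu$, with operator norm at most $2$ in total variation. By Grönwall's inequality, it has at most one solution among probability measures.

By Lemma C and dominated convergence, $\nu_u(f)=\pi(fe^{K_u})/\pi(e^{K_u})$ is Lipschitz on $[0,t]$, with right derivative
$$\nu_u(g_uf)-\nu_u(g_u)\nu_u(f)=\nu_u(1-g_u)\,\nu_u(f)-\nu_u\big((1-g_u)f\big).$$
Thus $\nu$ solves (6), and $\mu_t=\nu_t$.

**Removing the idealization.** Replace all invocations at depth $j$ by exact draws. By induction on $j$, the preceding argument shows that this modified algorithm has output law $\nu_t$. It can be coupled to agree with Algorithm 1 unless the tree reaches depth $j$. That event has probability at most $(Ht)^j/j!$, which tends to zero. ∎

### B.2 Reducing the Dependence on the Horizon

Algorithm 1 is cheap when rewards have size $O(H^{-2})$. We reach this regime by simulating policy iteration exactly. We use the following published result.

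**Linear Bernoulli factory** (Huber, 2016). Given $A>1$ and $\zeta\in(0,1)$, there is an algorithm that turns independent $x$-coins into one $Ax$-coin, for every unknown $x$ with $Ax\le1-\zeta$. It uses at most $9.5A/\zeta$ coins in expectation.

> **Lemma E.** Let $0<m<R$. Suppose we can draw independent copies of $Y\in[-R,R]$ whose mean $y$ satisfies $|y|\le m/2$. Then we can draw a variable in $[-m,m]$ with mean $y$, using at most $3000(R/m)^2$ copies in expectation.

*Proof.* One copy of $Y$ gives an $(R+y)/(2R)$-coin. Apply the factory with $A=2R/(R+m)$ and $\zeta=m/(4R)$, and exchange heads and tails. This gives an $(m-y)/(R+m)$-coin at expected cost at most $76R/m$.

Apply the factory again with $A=(R+m)/(2m)$ and $\zeta=1/4$. This gives an $(m-y)/(2m)$-coin from at most $38R/m$ of the previous coins in expectation. Return $-m$ on heads and $m$ on tails. ∎

Call a task $(\pi,D)$ **$(m,c)$-simulable**, where $c\ge1$, if:

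- $D\ge0$ and $K(\pi,D)\le m/2$;
- at any state, we can draw from $\pi$ with at most $c$ expected calls;
- at any pair, we can draw an unbiased estimate $\hat D\in[-m,m]$ of $D$ with at most $c$ expected calls.

> **Lemma F.** There is an absolute constant $C_0\ge1$ with the following property. If $(\pi,D)$ is $(m,c)$-simulable and $0<m\le1$, then the task $(\pi[q],D^+)$ of Lemma B is $(m^2,C_0H^3c)$-simulable.

*Proof.* Lemma B gives $D^+\ge0$ and $K(\pi[q],D^+)\le\psi(m/2)\le m^2/2$. It remains to construct the samplers.

**Estimating $q$.** By (4), $H\hat D(z_T)\in[-Hm,Hm]$ is unbiased for $q(z)$. Its expected cost is at most $2Hc$. Since $0\le q\le m/2$, Lemma E gives an unbiased estimate $\hat q(z)\in[-m,m]$ at expected cost at most $6000H^3c$.

**Sampling $\pi[\lambda q]$ for $\lambda\in[0,1]$.** Propose $a\sim\pi(\cdot|s)$ and draw $N\sim\mathrm{Poisson}(2\lambda m)$. Using independent estimates, accept with probability
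$$\prod_{i=1}^N\frac{m+\hat q_i(s,a)}{2m}.$$
Given $a$, the acceptance probability is $e^{\lambda(q(s,a)-m)}\ge e^{-1}$. Repeating until acceptance therefore gives an exact draw from $\pi[\lambda q]$. In expectation, this takes at most $e$ proposals and $2e$ estimates.

**Estimating $D^+$.** Taylor's formula for $\lambda\mapsto M_\pi(\lambda q)$ gives
$$M_\pi q-\pi q=\int_0^1(1-\lambda)\operatorname{Var}_{\pi[\lambda q]}(q)\,d\lambda .$$
Draw $s'\sim p(\cdot|z)$, draw $\lambda$ with density $2(1-\lambda)$, and draw $a,a'$ independently from $\pi[\lambda q](\cdot|s')$. With four fresh estimates, return
$$\frac\gamma4\big(\hat q_1(s',a)-\hat q_2(s',a')\big)\big(\hat q_3(s',a)-\hat q_4(s',a')\big)\in[-m^2,m^2].$$
Given $s'$ and $\lambda$, its mean is $\frac\gamma2\operatorname{Var}_{\pi[\lambda q]}(q)(s')$. Its overall mean is thus $D^+(z)$.

Both samplers use $O(H^3c)$ calls in expectation. ∎

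We now combine these lemmas to obtain the budget $\Lambda$.

*Proof of Theorem 2.* Let $\rho=(\Delta-\Delta_-)/\sigma$. One call gives an unbiased estimate of $\rho$ in $[0,1]$, and hence a $\rho$-coin.

Suppose every $\nu_t$ with $t\le\kappa$ can be sampled at expected cost at most $c_*$. Then $X$ costs at most $H(1+c_*)+2$. Lemma D gives $c_*=2e^{H\kappa}-1$, which proves the first bound in $\Lambda$.

For the second bound, we add the reward in small increments, as in a path-following method. Fix $t\le\kappa$, and put $J=\lceil8\kappa\rceil$ and $h=t/J\le1/8$. Start from $(\pi_Q,0)$, which is $(1/4,1)$-simulable. Repeat the following two operations $J$ times.

1. Add $h\rho/H$ to the reward. This raises $K$ by at most $h$, so a $(1/4,c)$-simulable task becomes $(1/2,2c)$-simulable.
2. Apply Lemma F, obtaining a $(1/4,2C_0H^3c)$-simulable task.

Let $(\pi^{(j)},D^{(j)})$ be the task after $j$ rounds. By induction using Lemma B(3), for every bounded $F$ the tasks
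$$(\pi^{(j)},D^{(j)}+F)\qquad\text{and}\qquad(\pi_Q,\,jh\rho/H+F)$$
have the same optimal policy. After $J$ rounds, the optimal policy is therefore $\nu_t$.

Apply Lemma F a further $n=\lceil\log_2\log_2(2H)\rceil$ times. The resulting task $(\pi',D')$ still has optimal policy $\nu_t$. It is $(m,c')$-simulable with
$$m=4^{-2^n}\le(2H)^{-2},\qquad c'=(2C_0H^3)^{J+n}.$$
Run Algorithm 1 with prior $\pi'$, function $\rho'=(D'+m)/(2m)$ and time $t'=2mH$. Each $\rho'$-coin needs one estimate of $D'$. Since $t'\rho'/H=D'+m$, the output law is $\nu_t$. Since $Ht'\le1/2$, Lemma D bounds the expected cost by $4c'$.

We have $J+n=O(\kappa+\log\log3H)$, so this proves the second bound in $\Lambda$. Taking $t=\kappa$ samples $\pi^*$.

Finally, $\mathbb EX=Q^*(z)$ by (2), and the range of $X$ follows from $1+\gamma H=H$. Part (b) is Hoeffding's inequality for variables in an interval of length $H\sigma$. ∎

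## C Proof of the Lower Bound

We hide a random walk in either the actions or the transitions of a tree. The agent can steer the walk only in the first case, so the two cases have different values. They are nevertheless hard to tell apart, and nesting the construction multiplies the difficulty.

### C.1 Construction

Take $H_0\ge512$ sufficiently large, and set
$$\ell=\log(e\kappa),\qquad L=\Big\lfloor\frac H{2\kappa}\Big\rfloor,\qquad n_1=\Big\lfloor\frac{\kappa-1}{8\ell}\Big\rfloor,\qquad n_2=\lfloor\log_2\log_{512}H\rfloor,\qquad n=n_1+n_2 .$$
Then $\theta=\gamma^L\ge1-1/(2\kappa)\ge1/2$. Define
$$\chi_j(x)=\begin{cases}\tanh(\sqrt\ell\,x-3\ell/2),&1\le j\le n_1,\\ \tanh x,&n_1<j\le n,\end{cases}\qquad \phi_j=\frac{1+\chi_j}2 .$$
In both cases,
$$|\chi_j'|\le2\sqrt\ell\,(1-|\chi_j|). \tag{7}$$

The MDP is a tree of depth $1+nL$. Each state has $b$ actions, and each pair at a non-leaf state has $b$ equally likely successors of its own. Leaves are absorbing and have reward $0$ or $\sigma$, regardless of the action. All other rewards vanish. Only the leaf rewards are unknown, and all scaled values lie in $[0,\kappa]$.

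We generate the leaf rewards using random *blocks*, each of type $+$ or $-$. A level-$0$ block is a leaf, with reward $\sigma$ for type $+$ and $0$ for type $-$. A level-$j$ block is generated as follows.

1. Attach independent $\mathcal N(0,1/L)$ marks to edges in its first $L$ steps. For type $+$, mark the action edges. For type $-$, mark the transition edges.
2. For each state $i$ at depth $L$, let $x_i$ be the sum of the marks on the path to $i$.
3. Given the marks, make these states the roots of independent level-$(j-1)$ blocks. Block $i$ has type $+$ with probability $\phi_j(x_i)$.

Fix a pair $z$ at the root. Under the law $\mathbb P_\eta$, its $b$ successors are roots of independent level-$n$ blocks, each of type $+$ with probability $(1+\eta)/2$. Leaves not below $z$ have reward zero.

### C.2 Separation of Values

> **Lemma G.** As $b\to\infty$, the value $\beta V^*$ at the root of a level-$j$ block of type $\pm$ converges in probability to a constant $v_j^\pm$. The gaps $d_j=v_j^+-v_j^-$ satisfy $d_n\ge512/H$.

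*Proof.* We have $v_0^-=0$ and $v_0^+=\kappa$. Assume convergence at level $j-1$, and put $w_0(x)=v_{j-1}^-+d_{j-1}\phi_j(x)$.

Given the sum of the marks leading to a node, its $b$ children have independent, identically distributed, bounded values. The averages of these values and of their exponentials therefore have variance $O(1/b)$. By backward induction and bounded convergence, a state $l\ge1$ steps above depth $L$, with mark sum $x$, has limiting value
$$w_l(x)=\begin{cases}\log\mathbb E\,e^{\gamma w_{l-1}(x+\xi)}&\text{for type }+,\\ \gamma\,\mathbb E\,w_{l-1}(x+\xi)&\text{for type }-,\end{cases}\qquad \xi\sim\mathcal N(0,1/L).$$
This proves convergence at level $j$.

Let $G\sim\mathcal N(0,1)$. For type $-$, the recursion gives $v_j^-=\theta\,\mathbb Ew_0(G)$. For type $+$, repeated use of $(\mathbb EY)^\gamma\ge\mathbb EY^\gamma$ for positive $Y$ gives $v_j^+\ge\log\mathbb Ee^{\theta w_0(G)}$. Hence
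$$\kappa\ge d_j\ge\log\mathbb E\exp\Big(\theta d_{j-1}\big(\phi_j(G)-\mathbb E\phi_j(G)\big)\Big)\ge0. \tag{8}$$

**Levels $j\le n_1$.** Here $\mathbb E\phi_j(G)\le\mathbb Ee^{2\sqrt\ell G-3\ell}=e^{-\ell}\le1/\kappa$. On the event $G\ge2\sqrt\ell$, we also have $1-\phi_j(G)\le e^{-\ell}\le1/\kappa$. This event has probability at least
$$(2\pi)^{-1/2}e^{-(2\sqrt\ell+1)^2/2}\ge e^{-1-9\ell/2}.$$
Restricting the expectation in (8) to this event gives
$$d_j\ge\theta d_{j-1}(1-2/\kappa)-1-\tfrac92\ell\ge d_{j-1}-\tfrac72-\tfrac92\ell\ge d_{j-1}-8\ell .$$
Thus $d_{n_1}\ge1$.

**Levels $j>n_1$.** Here $\phi_j(G)-\mathbb E\phi_j(G)=\frac12\tanh G$ is symmetric. Also, $\mathbb E\tanh^2G\ge\Pr(|G|\ge1)\tanh^2(1)\ge1/8$. Using $\cosh y\ge1+y^2/2$ and $\theta\ge1/2$ in (8),
$$d_j\ge\log(1+d_{j-1}^2/256)\ge\min\{d_{j-1},1\}^2/512 .$$
By induction, $d_n\ge512^{1-2^{n_2}}\ge512/H$. ∎

### C.3 Indistinguishability

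> **Lemma H.** Fix $N$ leaves of a level-$j$ block and an assignment of rewards in $\{0,\sigma\}$ to them. Let $p^\pm$ be the probability of this assignment under type $\pm$, and put $y=(p^+-p^-)/(p^++p^-)$. Then, for every $b$,
> $$|y|\le N(\ell/L)^{j/2}.$$

*Proof.* The case $j=0$ is immediate. For $j\ge1$, let $p_i^\pm,y_i,N_i$ be the corresponding quantities for the sub-blocks, and put $S=\sum_i|y_i|$. Conditioning on the marks gives
$$p^\pm=\Big(\prod_i\frac{p_i^++p_i^-}2\Big)\,\mathbb EF(x^\pm),\qquad F(x)=\prod_i\big(1+y_i\chi_j(x_i)\big)>0,$$
where $x^\pm$ is the centered Gaussian vector of mark sums under type $\pm$.

Let $\Sigma^\pm$ be the covariance matrices. Both have unit diagonal. For any two paths, the numbers of shared action edges and shared transition edges differ by at most one. Hence $|\Sigma^+_{ii'}-\Sigma^-_{ii'}|\le1/L$. By (7), for $i\ne i'$,
$$|\partial_i\partial_{i'}F|\le4\ell\,|y_i||y_{i'}|\,F .$$

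Take $x^+$ and $x^-$ independent, and set $\Phi(t)=\mathbb EF(\sqrt t\,x^++\sqrt{1-t}\,x^-)$. Since $F$ is smooth with bounded derivatives, the Gaussian interpolation formula (Vershynin, 2018, §7.2) gives
$$\Phi'(t)=\frac12\sum_{i,i'}(\Sigma^+_{ii'}-\Sigma^-_{ii'})\,\mathbb E\,\partial_i\partial_{i'}F\big(\sqrt t\,x^++\sqrt{1-t}\,x^-\big).$$
The diagonal terms vanish, so $|\Phi'|\le2\ell S^2\Phi/L$. Integrating gives $|\log(p^+/p^-)|\le2\ell S^2/L$. Therefore
$$|y|=\tanh\big(\tfrac12|\log(p^+/p^-)|\big)\le\min\{1,\ell S^2/L\}\le S\sqrt{\ell/L}.$$
The induction hypothesis and $\sum_iN_i=N$ complete the proof. ∎

Lemma H holds for every set of leaves and every assignment, so it also applies to adaptively chosen queries.

*Proof of Theorem 3.* Put $\eta=\beta H\varepsilon/2$, which is at most $1/2$. By Lemma G, $\beta Q^*(z)$ converges in probability under both $\mathbb P_0$ and $\mathbb P_\eta$ as $b\to\infty$. The two limits differ by
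$$\gamma d_n\eta/2\ge64\beta\varepsilon .$$
For large $b$, thresholding the algorithm's output at the midpoint therefore distinguishes the two laws, with each error probability at most $2\delta$.

Let $\mathsf P_\eta$ be the law of the transcript. It consists of the algorithm's randomness, including all transition and action draws, together with the leaf rewards it observes. The Bretagnolle–Huber inequality states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Since $\delta\le1/16$,
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_\eta)\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta. \tag{9}$$

With the algorithm's randomness fixed, a transcript occurs exactly when its queried leaves carry the recorded rewards. Suppose it contains $N_i$ distinct leaves of the $i$th level-$n$ block. Let $y_i$ be the corresponding quantity in Lemma H, and let $N=\sum_iN_i$. Independence of the blocks gives
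$$\frac{d\mathsf P_{\pm\eta}}{d\mathsf P_0}=\prod_i(1\pm\eta y_i).$$
Using $-\log(1-x)\le2x$ on $[0,1/4]$, the bound $y_i^2\le|y_i|$, and Lemma H,
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_\eta)+\mathrm{KL}(\mathsf P_0\|\mathsf P_{-\eta})=-\mathbb E_0\sum_i\log(1-\eta^2y_i^2)\le2\eta^2(\ell/L)^{n/2}\,\mathbb E_0N .$$
Both divergences are nonnegative, so (9) implies
$$\mathbb E_0N\ge\frac{(L/\ell)^{n/2}}{2\kappa^2H^2}\left(\frac{H\sigma}\varepsilon\right)^2\log\frac1\delta .$$

For $H\ge H_0$ and $\kappa\le\sqrt H$, we have $L/\ell\ge H^{1/3}$ and $2\kappa^2H^2\le H^4$. The first factor is thus at least $H^{n/6-4}$. Moreover,
$$n\ge\frac{\kappa}{8\ell}+\log_2\log H-O(1),$$
so $n/6-4\ge c(\kappa/\ell+\log\log H)$ for an absolute $c>0$ once $H_0$ is large enough.

Each call reveals at most one leaf reward. Some MDP in the support of $\mathbb P_0$ therefore requires at least $\mathbb E_0N$ calls in expectation. ∎
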